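\documentclass[11pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem,algorithm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\Gh}{\widehat{\mathsf{G}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ab}{\bar\alpha}
\newcommand{\tg}{\mathrm{tg}}
\DeclareMathOperator{\dist}{dist}
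\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\gap}{gap}

\title{Representational Transfer without Realizability:\\ Approximation Error Need Not Grow with the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A pre-trained representation is never exact, and the known guarantees for efficient learning in linear MDPs multiply its error $\zeta$ by a power of its dimension $d$. We show that this loss can be avoided. We give a polynomial-time online algorithm that finds an $O(k^3H\zeta)$-optimal policy in any MDP whose transitions are within $\zeta$ of linear in total variation. Here $H$ is the horizon, and $k$ is of the order of the dimension spanned by the actions at a single state, which is at most the number of actions. We then show how to pre-train features for this algorithm when no task is exactly low rank and no reachability condition holds. For a fixed number of actions, the error in the target task is $O(\ab H\zeta)$, where $\ab$ measures task relatedness, and this is optimal. The pre-training has to control the error at nearly every state. We prove that under an average-case guarantee, the kind used in earlier work on transfer, every learner with polynomially many episodes loses a power of $d$, even with two actions.
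\end{abstract}

\section{Introduction}

A common recipe in reinforcement learning (RL) is to pre-train features on source tasks, freeze them, and run a linear method in a target task. \citet{transfer} justify this recipe for low-rank MDPs. They assume that the function class contains an exact representation, so that more source data drives the error of the learned features to zero. In applications some error $\zeta$ remains however much data is collected. Their analysis then bounds the loss per episode by roughly $dH\zeta$, where $d$ is the number of features and returns lie in $[0,1]$. For a thousand features and an error of one percent, this says nothing. We ask:
\begin{center}\emph{Must the error of an imperfect representation be multiplied by a power of its dimension?}\end{center}

The question arises even when the features are given. LSVI-UCB loses a factor $d$ in an approximately linear MDP \citep{jin}, and later algorithms lose $\sqrt d$ \citep{zanette,vial}. The lower bounds of \citet{du} and \citet{lsw} suggest that $\sqrt d$ is the truth. They do not settle the matter, however. The first measures error in value functions or in single entries of the transition matrix, which is much weaker than total variation. The second needs an exponentially large action set spanning all $d$ dimensions at one state.

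Our \textbf{main contributions} are the following.
\begin{itemize}[leftmargin=*,itemsep=2pt]
\item \textbf{Efficient learning with no dimension factor.} We give a polynomial-time algorithm with suboptimality $O(k^3H\zeta)$ in $\zeta$-approximately linear MDPs (Theorem~\ref{thm:deploy}). It uses online episodes and convex programming, with no resets. The action set can be arbitrarily large, since $k$ depends only on the dimension it spans at one state. The number of episodes depends on $d$ only through a norm bound.
\item \textbf{Transfer without realizability or reachability.} Under the relatedness and access assumptions of \citet{transfer}, we pre-train from a misspecified class and obtain an $O(A^3\ab H\zeta)$-optimal policy in a target task with $A$ actions (Theorem~\ref{thm:main}). The cost in the target does not depend on the size of the class. An error of order $\ab H\zeta$ is necessary (Proposition~\ref{prop:floor}).
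\item \textbf{Lower bound for average-case guarantees.} If the features are accurate only on average under each policy, then any polynomial number of episodes leaves a factor $d^{\Omega(1)}$, even with two actions (Theorem~\ref{thm:lower}).
\end{itemize}

\subsection{Related Work}

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
& Error model & Suboptimality & Polynomial time\\
\midrule
\citet{jin} & uniform & $dH\zeta$ & yes\\
\citet{vial} & uniform & $\sqrt d H\zeta$ & yes\\
\citet{transfer} & average-case & $dH\zeta$ & yes\\
\citet{ack} & uniform, with coverability & $H\zeta$ & not known\\
Theorem~\ref{thm:deploy} & uniform & $k^3H\zeta$ & yes\\
Theorem~\ref{thm:lower} (lower bound) & average-case, two actions & $d^{\Omega(1)}\zeta$ & any algorithm\\
\bottomrule
\end{tabular}
\caption{The error left after polynomially many episodes with a given approximator, for returns in $[0,1]$. Logarithmic factors are omitted in the rows for earlier work.}
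\label{tab}
\end{table}

\textbf{Transfer in low-rank MDPs.} The closest work is \citet{transfer}. We take from it the protocol, the point-wise span assumption, and the way source models are combined into a target model. That paper and \citet{cheng} assume both realizability and reachability.

\textbf{Misspecification.} Table~\ref{tab} compares guarantees; \citet{liyang} also study policy-weighted error. The nearest result to Theorem~\ref{thm:deploy} is by \citet{ack}. They avoid error amplification in MDPs with bounded coverability, a property of exactly low-rank MDPs with few actions \citep{huang}. Their method combines a nonconvex regression with global optimism, and they ask what the computational cost of avoiding amplification is. Theorem~\ref{thm:deploy} answers this for approximately linear MDPs.

\textbf{Techniques.} Our outer loop combines policy search by dynamic programming \citep{psdp} with the known states of R-max \citep{rmax}. Fitting a surrogate for the transitions by convex programming is inspired by the emulators of \citet{gmr} for exactly linear sparse MDPs. Matching a mean with nonnegative weights is the idea behind synthetic controls \citep{abadie}, and our sets of attainable means are the trimmed regions of \citet{km}. Regression against several distributions at once appears in \citet{mro}. The pre-training tests are those of \citet{yatracos}. The lower bound uses the soundness argument of the sum-check protocol \citep{lfkn}, and it hides information in a random partition of the states as in \citet{foster}.

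\section{Preliminaries}

An MDP has horizon $H\ge2$, a finite but arbitrarily large state space $\cS$, an action set $\cA$ of size $A$, an initial distribution $d_1$, and unknown transitions $P_1,\dots,P_{H-1}$. Rewards are known and satisfy $0\le r_h\le\bar r_h$ for known numbers with $\sum_h\bar r_h\le1$. We write $x=(s,a)$ and $P_hg(x)=\sum_{s'}P_h(s'|x)g(s')$. A policy $\pi$ has value $V^\pi$ and state distribution $d_h^\pi$ at step $h$, and $V^\star=\max_\pi V^\pi$. With \emph{online} access, the learner can only run episodes from $d_1$. Unmarked vector norms are Euclidean.

\begin{definition}[Approximately linear MDP]\label{def:lin}
Let $\zeta\in(0,1]$ and $B\ge1$. Maps $\phi:\cS\times\cA\to\R^d$ and $\mu:\cS\to\R^d$ are \emph{normalized} if $\|\phi(x)\|\le1$ for all $x$ and $\|\sum_sg(s)\mu(s)\|\le B\|g\|_\infty$ for all $g$. An MDP is \emph{$(\zeta,B)$-linear} in $(\phi_h)$ if there are maps $\mu_h$ such that all these maps are normalized and
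\[
\|P_h(\cdot|x)-\ip{\phi_h(x)}{\mu_h(\cdot)}\|_1\le\zeta\qquad\text{for all }h,x.
\]
\end{definition}

This is the transition model of \citet{jin}. The usual normalization corresponds to $B=O(\sqrt d)$. The approximating kernel may be signed.

\begin{example}[Leaky observations]
Take a Block MDP in which, with probability $\zeta/2$, the next observation is replaced by an arbitrary function of the current observation and action. The transition matrix can now have full rank, but the MDP is $(\zeta,\sqrt d)$-linear in the one-hot encoding of the latent state and action.
\end{example}

\begin{definition}[Base actions]\label{def:base}
The features have \emph{$k$ base actions} if at each step and state there are actions $a_1(s),\dots,a_k(s)$ such that every $\phi_h(s,a)$ equals $\sum_jc_j\phi_h(s,a_j(s))$ for some $\|c\|\le1$.
\end{definition}

One can always take $k=A$. If the features at each state span at most $k_0$ dimensions, one can take $k\le12k_0$ \citep{hk}. For instance, if the features are affine in a control vector, then $k$ is of the order of the control dimension, however large $d$ is.

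We use the little Grothendieck theorem in the following form \citep[Section 5]{pisier}. The optimal constant is $\pi/2$, which we round up to $2$.

\begin{fact}\label{fact:gt}
For each normalized $\mu$ there is a distribution $\nu_\mu$ on $\cS$ such that $\|\sum_sg(s)\mu(s)\|^2\le2B^2\,\E_{\nu_\mu}g^2$ for all $g:\cS\to\R$.
\end{fact}

In the transfer problem there are $K$ source tasks with transitions $P_{i;h}$ and a target task with transitions $P_{\tg;h}$, all with the same $d_1$. The learner pre-trains on the sources, keeps only a feature map, and then has online access to the target. The first two assumptions below come from \citet{transfer}. The third replaces their exact low-rank and realizability assumptions.

\begin{assum}[Point-wise span]\label{as:span}
There are unknown functions $\alpha_{i;h}$ with $P_{\tg;h}(s'|x)=\sum_i\alpha_{i;h}(s')P_{i;h}(s'|x)$ and $\sum_i\|\alpha_{i;h}\|_\infty\le\ab$, for a known $\ab\ge1$.
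\end{assum}
\begin{assum}[Generative access]\label{as:gen}
During pre-training, the learner can sample from $d_1$ and from $P_{i;h}(\cdot|x)$ for any $i,h,x$.
\end{assum}
\begin{assum}[Approximate shared features]\label{as:approx}
The learner has finite classes $\Phi,\Upsilon$ of normalized maps. For each $h$ there are $\phi^\star_h\in\Phi$ and $\mu^\star_{i;h}\in\Upsilon$ with $\|P_{i;h}(\cdot|x)-\ip{\phi^\star_h(x)}{\mu^\star_{i;h}(\cdot)}\|_1\le\zeta$ for all $i,x$.
\end{assum}

\section{Representational Transfer without Realizability}

\subsection{The Algorithm}

Algorithm~\ref{alg:transfer} gives the overall procedure. It tests the model separately at each sampled pair, so that accuracy in one region cannot be traded for accuracy in another.

\begin{algorithm}[t]
\caption{Transfer from a misspecified class}\label{alg:transfer}
\textbf{Pre-training phase.} Set $p_1=d_1$. For $h=1,\dots,H-1$:
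\begin{enumerate}[leftmargin=*,itemsep=1pt,topsep=2pt]
\item Draw $N_1$ pairs from $p_h\times\mathrm{Unif}(\cA)$. At each pair draw $N_2$ next states from each source.
\item The \emph{tests} at $x$ are the functions $T=\mathrm{sign}(\ip{\phi(x)}{\mu(\cdot)}-\ip{\phi'(x)}{\mu'(\cdot)})$ with $\phi,\phi'\in\Phi$ and $\mu,\mu'\in\Upsilon$. Choose $\hat\phi_h\in\Phi$ and $\hat\mu_{i;h}\in\Upsilon$ so that, for every drawn $x$, source $i$ and test $T$ at $x$, the sum $\sum_{s'}\ip{\hat\phi_h(x)}{\hat\mu_{i;h}(s')}T(s')$ is within $2\zeta$ of the sample mean of $T$.
\item Define $p_{h+1}$ as follows. Pick $i$ uniformly. With probability $1/2$ sample from $\nu_{\hat\mu_{i;h}}$. Otherwise sample from $P_{i;h}(\cdot|x)$ at a fresh $x\sim p_h\times\mathrm{Unif}(\cA)$.
\end{enumerate}
\textbf{Deployment phase.} Run the learner of Theorem~\ref{thm:deploy} in the target with features $(\hat\phi_h)$, parameters $(5\ab\zeta,\ab B)$ and $k=A$.
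\end{algorithm}

The deployment learner is Algorithm~\ref{alg:deploy}. We describe it for a general $(\zeta,B)$-linear MDP. Let $U$ be the policy that picks a uniformly random base action, and let $\bar\phi_h(s)=\frac1k\sum_j\phi_h(s,a_j(s))$. For a state distribution $q$, let $qU$ be the resulting law of $(s,a)$ and let $q^+$ be the law of the next state. Set
\begin{equation}\label{eq:param}
\Lambda=\frac{B^2}{\zeta},\qquad n=\Big\lceil\frac\Lambda\zeta\Big\rceil,\qquad L=\frac{8kBn^2H}{\zeta^2},\qquad C=\Lambda L+1,\qquad\gamma=\frac{\zeta^2}{10B^4}.
\end{equation}
The sample sizes $m$ and $N$ are polynomials fixed in Lemma~\ref{lem:event}. The algorithm has three ingredients.

\textbf{Probes.} For a distribution $p$ on pairs at step $h+1$, define the set of attainable means
\[
Z(p)=\{\E_\tau\phi_{h+1}:\ \tau\text{ is a distribution and }\tau\le Cp\}.
\]
Let $\sigma$ be the state distribution of some policy at step $h+1$, and let $z\in\R^d$. The \emph{probe} $q[\sigma,z]$ is sampled as follows. Run $m$ independent episodes whose pairs $y_1,\dots,y_m$ at step $h+1$ have law $\sigma U$. Continue each of them from step $h+2$ with any desired policy. Compute weights $u\in[0,C/m]^m$ with sum one that minimize $\|\sum_ju_j\phi_{h+1}(y_j)-z\|$. Keep one episode, choosing the $j$th with probability $u_j$.

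The weights depend only on the $y_j$. By the Markov property, the kept episode is therefore an ordinary run of the desired policy from step $h+2$, started from the distribution
\begin{equation}\label{eq:probe}
q[\sigma,z]=\E\sum_ju_jP_{h+1}(\cdot|y_j)\ \le\ C\sigma^+ .
\end{equation}

\textbf{A regression constraint.} Given $N$ independent samples of a pair $x\sim qU$ with a label $\psi$, write $\phi=\phi_h(x)$ and
\[
\Gh_q(M,T)=\begin{pmatrix}\Eh\,\phi\phi^\top&\Eh\,\phi(\psi-M\phi)^\top\\ \Eh\,(\psi-M\phi)\phi^\top&T\end{pmatrix},
\]
where $\Eh$ is the sample mean. Let $\G_q$ be the same matrix with true expectations. Both are affine in $(M,T)$.

\textbf{The optimistic MDP.} Some states will be declared \emph{unknown}. In the optimistic MDP, reaching an unknown state at step $h$ ends the episode with payoff $\sum_{j\ge h}\bar r_j$. Its returns lie in $[0,1]$ and can be computed from real episodes.

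\begin{algorithm}[t]
\caption{Policy search with probes}\label{alg:deploy}
Set $\pi_0=U$. All samples are fresh. If a program is infeasible, return any policy. For $t=1,\dots,n$:
\begin{enumerate}[leftmargin=*,itemsep=2pt,topsep=2pt]
\item Let $\rho_h$ be the law of $s_h$ when we pick $j\in\{0,\dots,t-1\}$ and $h'\in\{1,\dots,h\}$ uniformly, follow $\pi_j$ before step $h'$, and follow $U$ from then on. Set $\cQ_1=\{d_1\}$ and $\cQ_2=\{d_1^+\}$.
\item \textbf{Forward pass.} For $h=1,\dots,H-2$, put $\sigma=\rho_h^+$ and $\omega=\frac12\rho_h+\frac1{2|\cQ_h|}\sum_{q\in\cQ_h}q$.
\begin{enumerate}[leftmargin=*,itemsep=1pt]
\item Let $\hat Z=Z(\hat p)$, where $\hat p$ is the empirical law of $m$ draws from $\sigma U$. Let $v_1,\dots,v_N$ be the features of $N$ draws from $\omega^+U$. Put $Y=\conv\{\pm v_j\}$, $\cY=\conv\{0,v_jv_j^\top\}$ and $W=\hat Z+5\zeta Y$.
\item Use labels $\psi=\bar\phi_{h+1}(s_{h+1})$. Call $M\in\R^{d\times d}$ feasible if $\|M\|_F\le2B$ and for each $q\in\cQ_h$ some $S_q\in\cY$ has $\Gh_q(M,\zeta^2S_q)\succeq-\gamma I$. Using $N$ draws from $\rho_hU$, let $M_h$ minimize $\Eh\dist(M\phi_h(x),W)+\|M\|_F^2/(2B\sqrt N)$ over feasible $M$.
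\item A pair $x$ \emph{passes} if $\dist(M_h\phi_h(x),W)\le\zeta/B$. A state is \emph{known} if all its base actions pass. All states at steps $H-1$ and $H$ are known.
\item Set $\cQ_{h+2}=\{\sigma^+\}$. Draw $m$ pairs from $\rho_hU$. For each drawn $x$ that passes, find $z\in\hat Z$ with $\dist(M_h\phi_h(x)-z,5\zeta Y)\le\zeta/B$, and add $q[\sigma,z]$ to $\cQ_{h+2}$.
\end{enumerate}
\item \textbf{Backward pass.} At step $H$, let $\pi_t$ maximize $r_H$. For $h=H-1,\dots,1$, use as label the optimistic return of $\pi_t$ from step $h+1$. Find $\|w_h\|\le B$ with $\Gh_q(w_h^\top,\zeta^2)\succeq-\gamma I$ for all $q\in\cQ_h$. At step $h$, let $\pi_t$ maximize $r_h(s,a)+\ip{w_h}{\phi_h(s,a)}$.
\end{enumerate}
Return the uniform mixture of $\pi_1,\dots,\pi_n$.
\end{algorithm}

\subsection{Main Result}

We first state the guarantee for given features. For the running time, we assume that at a visited state the learner can evaluate features, list the base actions, and maximize $r_h(s,a)+\ip{w}{\phi_h(s,a)}$ over $a$. For $k=A$, enumerating the actions suffices.

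\begin{theorem}[Learning with imperfect features]\label{thm:deploy}
Suppose an MDP is $(\zeta,B)$-linear in known features with $k$ base actions. Run Algorithm~\ref{alg:deploy} $O(\log(2/\delta))$ times and keep the output $\hat\pi$ with the best estimated value. With probability at least $1-\delta$,
\[
V^\star-V^{\hat\pi}\le46\,k^3H\zeta .
\]
The procedure uses $\poly(B,k,H,1/\zeta,\log(1/\delta))$ online episodes, and time polynomial in this number and $d$.
\end{theorem}

The input $\zeta$ is any positive upper bound on the true error $\zeta_0$. If $\zeta_0$ is unknown, we try $\zeta=1,\frac12,\frac14,\dots$ down to order $\epsilon/(k^3H)$ and keep the best policy. This gives suboptimality $O(k^3H\zeta_0)+\epsilon$ at a cost polynomial in $1/\epsilon$. In particular, adding irrelevant features costs samples but does not worsen the attainable error.

\begin{theorem}[Transfer]\label{thm:main}
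Fix a constant $\beta\in(0,1]$. Suppose Assumptions~\ref{as:span}--\ref{as:approx} hold and $6\ab\zeta\le(2AK\ab)^{-\beta}$. With probability at least $1-\delta$, Algorithm~\ref{alg:transfer} returns a policy with
\[
V^\star_\tg-V^{\hat\pi}_\tg\le232\,A^3\ab H\zeta .
\]
It makes $\poly(A,B,H,K,1/\zeta,1/\delta,\log(|\Phi||\Upsilon|))$ source queries, where the degree is $O(1/\beta)$. Deployment uses $\poly(A,B,H,1/\zeta,\log(1/\delta))$ online episodes, and time polynomial in this number and $d$.
\end{theorem}

The condition on $\zeta$ does not involve $d$, and $\beta$ can be as small as desired. When the condition fails, $6(2AK\ab)^\beta\ab\zeta>1$, so the conclusion holds trivially with an extra factor $(2AK\ab)^\beta$. In the realizable case every $\zeta>0$ is admissible, and the theorem gives transfer to any accuracy.

\subsection{Proof Sketch}

\textbf{Pre-training.} The first step is a guarantee that separates the size of the error from the probability of exceeding it. The size is limited by the class, but the probability can be driven to zero.

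\begin{lemma}[Target model error]\label{lem:pre}
Assume the hypotheses of Theorem~\ref{thm:main} and let $\eta\in(0,1)$. For suitable $N_1,N_2$, polynomial in $1/\eta$ and the parameters of that theorem, the following holds with probability at least $1-\delta/3$. There are maps $\tilde\mu_h$, normalized with bound $\ab B$, and sets of \emph{bad} states such that
\[
\|P_{\tg;h}(\cdot|s,a)-\ip{\hat\phi_h(s,a)}{\tilde\mu_h(\cdot)}\|_1\le5\ab\zeta
\]
for all $a$ whenever $s$ is not bad at step $h$. Every policy in the target visits a bad state with probability at most $\eta$.
\end{lemma}

The distributions $\nu_{\hat\mu}$ cover each target transition except for a leak of mass $O(\ab\zeta)$. A single leak is too likely to ignore. The second half of $p_{h+1}$ follows the real dynamics, and so covers short runs of consecutive leaks. Long runs have negligible probability.

\textbf{Deployment.} Least squares under an exploratory distribution has error $O(\zeta)$ on average. That error may sit on a rare set of states which the optimal policy visits often, and this is the origin of the dimension factor. We regress against all the probes at once instead. For $g\ge0$ write
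\[
|g|_h=\max_{q\in\cQ_h}\E_qg,\qquad \cT_hg(s)=\mathbf 1\{s\text{ is known at step }h\}\max_aP_hg(s,a).
\]
The vector $M_h\phi_h(x)$ predicts the mean feature one step after $x$. A probe that matches this mean imitates a reset to $x$, seen two steps later. Its weights are nonnegative and sum to one, so they do not magnify $\zeta$. This leads to the key lemma.

\begin{lemma}[Two steps back]\label{lem:two}
On the event of Lemma~\ref{lem:event}, in every round, for every $h\le H-2$ and every $g:\cS\to[0,1]$ there is $g'\ge0$ with
\[
\cT_h\cT_{h+1}g\le k^{3/2}\big(|g|_{h+2}+19\zeta\big)+g'\qquad\text{and}\qquad|g'|_h\le8k^{3/2}\zeta .
\]
\end{lemma}

The bound on $g'$ does not depend on $g$. We can therefore move the accumulated error back two steps, clip it at one, and apply the lemma again. The losses add over the horizon and do not multiply, so $\pi_t$ is $O(k^3H\zeta)$-optimal in the optimistic MDP.

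Finally, the states that are unknown in round $t$ are rare under all earlier policies. By Fact~\ref{fact:gt}, one measure of mass $\Lambda$ dominates all state distributions at a step, up to mass $2\zeta$. Hence few rounds can visit their own unknown states often. Appendices~\ref{app:deploy} and~\ref{app:transfer} give the full proofs.

\section{Failure of Dimension-Free Guarantees under Average-Case Error}

The pre-training of \citet{transfer} provides, and their deployment analysis assumes, the guarantee
\begin{equation}\label{eq:avg}
\max_h\ \sup_\pi\ \E_\pi\|P_h(\cdot|x_h)-\ip{\phi_h(x_h)}{\mu_h(\cdot)}\|_1\le\zeta .
\end{equation}
Since this controls every policy, it might appear as useful as Lemma~\ref{lem:pre}. The next theorem shows that it is not.

\begin{theorem}[Lower bound under average-case error]\label{thm:lower}
For every constant $c\ge1$ there is $\kappa>0$ such that the following holds for infinitely many $d$. There is a family of two-action MDPs with $H=O(\log d)$, sharing known rewards and known features in $\R^d$, each satisfying \eqref{eq:avg} with $\zeta=d^{-\kappa}$ and $B=\sqrt d$. Every algorithm that uses at most $d^c$ online episodes has expected suboptimality at least $1/2$ on some member of the family.
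\end{theorem}

Thus no learner with polynomial sample complexity can guarantee error $d^{o(1)}\poly(H)\zeta+1/4$ under \eqref{eq:avg}. In the construction, the agent is rewarded for staying on the graph of a hidden polynomial. The features record its position but not whether it has ever left the graph. They are wrong only after a return to the graph, which is unlikely under every policy. Yet accidental returns far outnumber the episodes in which a learner stays on the graph.

\subsection{The Remaining Error Is Unavoidable}

\begin{proposition}\label{prop:floor}
Let $\ab H\zeta\le1$. For every algorithm whose sample size is bounded independently of $|\cS|$, there is an instance of Assumptions~\ref{as:span}--\ref{as:approx} with $A=K=d=2$ on which its expected suboptimality in the target is at least $\ab(H-1)\zeta/40$.
\end{proposition}

For a fixed number of actions, the error in Theorem~\ref{thm:main} is therefore optimal up to a constant. Taking $\ab=1$ shows the same for Theorem~\ref{thm:deploy}.

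\section{Conclusion}

When a representation approximates the transitions uniformly in total variation, the cost of its error is governed by the dimension of the actions and not by its own dimension. This cost is attainable in polynomial time, and the guarantee survives pre-training from a misspecified class. Under average-case accuracy it is not attainable with polynomially many episodes.

Several limitations remain. Our polynomials have high degree, and we do not know the best power of $k$. Pre-training is efficient only statistically, since it searches the classes and computes with the models. It also uses the exact span assumption and the ability to query arbitrary source states. Practical rates and an oracle-efficient pre-training phase are natural next goals.

\newpage
\appendix
\begin{center}\LARGE\textbf{Appendices}\end{center}

\section{Notation and Auxiliary Lemmas}

Inequalities between measures are point-wise, $d_{\mathrm H}$ is the Hausdorff distance, and $0/0=0$. Distances between matrices use the Frobenius norm unless stated otherwise. All programs in Algorithm~\ref{alg:deploy} are semidefinite programs of polynomial size. We treat them as solved exactly; solving them to inverse-polynomial accuracy affects only absolute constants.

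\begin{fact}[Regularized risk minimization; \citealp{ssss}]\label{fact:erm}
Consider a convex $1$-Lipschitz loss on a compact convex subset of a Euclidean ball of radius $D$ about the origin. Minimize its average over $N$ independent samples plus $\|\cdot\|^2/(D\sqrt N)$. The minimizer has expected excess risk $O(D/\sqrt N)$, in any dimension.
\end{fact}

\begin{lemma}[Envelope]\label{lem:env}
Let $\mu$ be normalized, $\nu=\nu_\mu$, $\|v\|\le1$ and $\tilde P=\ip v{\mu(\cdot)}$. Then $\sum_s\tilde P(s)^2/\nu(s)\le2B^2$. For any measure $P$, we have $\|(P-\Lambda\nu)_+\|_1\le\|P-\tilde P\|_1+\zeta/2$.
\end{lemma}
\begin{proof}
By Fact~\ref{fact:gt}, $\sum_s\tilde P(s)g(s)\le\sqrt2B\|g\|_{L^2(\nu)}$ for all $g$. The first claim follows by duality. For the second, sum the inequality $(\tilde P-\Lambda\nu)_+\le\tilde P^2/(4\Lambda\nu)$ and use $\Lambda=B^2/\zeta$.
\end{proof}

\begin{lemma}[Sampling]\label{lem:samp}
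Let $\psi$ take values in a Euclidean unit ball, and let $y_1,\dots,y_N$ be independent draws from $p$ with empirical law $\hat p$.
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=1pt]
\item For a fixed set $X$, the supremum of $|(\E_p-\E_{\hat p})\mathbf 1_X(\ip w\psi-b)_+|$ over $\|w\|,|b|\le D$ has mean $O(D/\sqrt N)$.
\item $\E\,d_{\mathrm H}(Z(p),Z(\hat p))=O(C/\sqrt N)$.
\item Let $a,\varepsilon\ge0$, and let $\xi$ be a signed measure with $\|\xi\|_1\le a+\varepsilon$ and $\sum_y\xi(y)^2/p(y)\le R^2$. Then
\[
\E\Big(\dist\big(\textstyle\sum_y\xi(y)\psi(y),\ a\conv\{\pm\psi(y_j)\}\big)-\varepsilon\Big)_+\le2R/\sqrt N .
\]
If $\xi\ge0$, the same holds with $\conv\{0,\psi(y_j)\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from symmetrization, the scalar contraction inequality, and the Rademacher bound for a Euclidean ball.

For (b), linear programming duality shows that the support function of $Z(p)$ at a unit vector $w$ is $\min_{|b|\le1}\{b+C\,\E_p(\ip w{\phi}-b)_+\}$. The Hausdorff distance of two compact convex sets is the largest difference of their support functions on unit vectors. Now apply (a).

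For (c), put $c_j=\xi(y_j)/(Np(y_j))$. By a variance computation, both $\|\sum_jc_j\psi(y_j)-\sum_y\xi(y)\psi(y)\|$ and $\big|\|c\|_1-\|\xi\|_1\big|$ have mean at most $R/\sqrt N$. Scaling $c$ down to $\ell_1$ norm at most $a$ moves $\sum_jc_j\psi(y_j)$ by at most $(\|c\|_1-a)_+$.
\end{proof}

\begin{lemma}[Regression]\label{lem:reg}
Suppose $\G_q(M,T)\succeq-2\gamma I$, and $|\E[\ip\theta\psi\mid x]-\ip{\theta'}{\phi(x)}|\le a$ for all $x$. Then $\Delta=M^\top\theta-\theta'$ satisfies
\[
\big(\E_{qU}\ip\Delta\phi^2\big)^{1/2}\le2a+\sqrt{\theta^\top T\theta+2\gamma(\|\Delta\|^2+\|\theta\|^2)} .
\]
\end{lemma}
\begin{proof}
Call the left side $u$. The conditional mean of $\ip\theta{\psi-M\phi}$ is within $a$ of $-\ip\Delta\phi$. So the quadratic form of $\G_q(M,T)$ at $(\Delta,\theta)$ is at most $u^2+2(-u^2+au)+\theta^\top T\theta$. It is also at least $-2\gamma(\|\Delta\|^2+\|\theta\|^2)$. Solve this quadratic inequality for $u$.
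\end{proof}

\section{Proofs for the Deployment Phase}\label{app:deploy}

The definition of $\rho_h$ gives $\rho_h^+\le2\rho_{h+1}$ and $(\rho_h^+)^+\le3\rho_{h+2}$. Together with \eqref{eq:probe} and $|\cQ_h|\le2m$, this shows that in round $t$,
\begin{equation}\label{eq:dom}
d_h^{\pi_j}\le nH\rho_h\ \ (j<t),\qquad q\le3C\rho_h\ \text{ and }\ q\le4m\omega\ \ (q\in\cQ_h),\qquad\sigma\le2\omega^+ .
\end{equation}

\subsection{A witness for the forward program}

Fix a round and a step $h\le H-2$, and condition on everything before iteration $h$ of the forward pass. Write
\[
P_x=P_h(\cdot|x),\quad \tilde P_x=\ip{\phi_h(x)}{\mu_h(\cdot)},\quad e_x=P_x-\tilde P_x,\quad \nu=\nu_{\mu_h},\quad\bar\phi=\bar\phi_{h+1},\quad Z=Z(\sigma U).
\]
For a signed measure $\xi$ on $\cS$, let $\xi(\bar\phi)=\sum_s\xi(s)\bar\phi(s)$ and $\|\xi\|_*^2=\sum_s\xi(s)^2/\omega^+(s)$. Put $L'=2L+32m/\gamma$ and $R=B\sqrt{2L'}+\sqrt{2C}+2\sqrt m$. Define
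\[
O=\{\nu\le L\sigma\},\qquad O'=\{\nu\le L'\omega^+\},\qquad M^\star=\sum_{s\in O'}\bar\phi(s)\mu_h(s)^\top .
\]
Then $\sigma(O^c)\le1/L$ and $\omega^+(O'^c)\le1/L'$. By Lemma~\ref{lem:env}, $\|\tilde P_x\mathbf 1_{O'}\|_*\le B\sqrt{2L'}$.

\begin{lemma}\label{lem:wit}
We have $\|M^\star\|_F\le2B$, and the following hold.
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=1pt]
\item For each $x$, we can write $M^\star\phi_h(x)=z_x+\xi_x(\bar\phi)$ with $z_x\in Z$, $\|\xi_x\|_*\le R$ and $\|\xi_x\|_1\le5\zeta+\varepsilon_x$. Here $\varepsilon_x\ge0$ and $\E_{\rho_hU}\,\varepsilon_x\le3/L$.
\item For each $q\in\cQ_h$ there is a measure $\xi_q\ge0$ with $\|\xi_q\|_1\le\zeta$ and $\|\xi_q\|_*\le R$, such that the matrix $\Sigma_q=\sum_y(\xi_qU)(y)\,\phi_{h+1}(y)\phi_{h+1}(y)^\top$ satisfies $\G_q(M^\star,\zeta\Sigma_q)\succeq-\frac\gamma8I$.
\end{enumerate}
\end{lemma}
\begin{proof}
Applying Fact~\ref{fact:gt} to each row gives $\|M^\star\|_F^2\le2B^2\,\E_\nu\|\bar\phi\|^2\le2B^2$.

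(i) Let $\tau_x=\min(P_x,\Lambda\nu)\mathbf 1_O$ and $a_x=1-\|\tau_x\|_1$. By Lemma~\ref{lem:env}, $a_x\le2\zeta+P_x(O^c)$. The distribution $\tau_x+a_x\sigma$ is at most $C\sigma$, so its mean $z_x=(\tau_x+a_x\sigma)(\bar\phi)$ lies in $Z$. Take $\xi_x=\tilde P_x\mathbf 1_{O'}-\tau_x-a_x\sigma$. Then $\|\xi_x\|_*\le B\sqrt{2L'}+\sqrt{2C}$, and
\[
\|\xi_x\|_1\le\zeta+P_x(O'^c)+2a_x\le5\zeta+\varepsilon_x,\qquad\varepsilon_x:=P_x(O'^c)+2P_x(O^c).
\]
The mean of $\varepsilon_x$ is $\sigma(O'^c)+2\sigma(O^c)\le2/L'+2/L\le3/L$.

(ii) The conditional mean of $\psi-M^\star\phi$ given $x$ is $b_1(x)+b_2(x)$, where $b_1(x)=(e_x\mathbf 1_{O'})(\bar\phi)$ and $b_2(x)=(P_x\mathbf 1_{O'^c})(\bar\phi)$. Take $\xi_q=\E_{qU}|e_x|\mathbf 1_{O'}$, which has mass at most $\zeta$. Since $|e_x|\le P_x+|\tilde P_x|$ and $q^+\le4m\omega^+$, we have $\|\xi_q\|_*\le2\sqrt m+B\sqrt{2L'}$.

By the Cauchy--Schwarz and Jensen inequalities, $\E_{qU}b_1b_1^\top\preceq\zeta\Sigma_q$. If $b_2$ were zero, $\G_q(M^\star,\zeta\Sigma_q)$ would thus dominate the second-moment matrix of $(\phi,b_1)$, which is positive semidefinite. The term $b_2$ changes the matrix in operator norm by at most $\E_{qU}\|b_2\|\le q^+(O'^c)\le4m/L'\le\gamma/8$.
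\end{proof}

\subsection{The good event}

Let $F(M)=\E_{\rho_hU}\dist(M\phi_h(x),W)$.

\begin{lemma}\label{lem:event}
There are $m,N=\poly(B,k,H,1/\zeta)$ such that the expected Hausdorff distance in Lemma~\ref{lem:samp}(b) is at most $1/L$ for $m$ samples, and such that with probability at least $3/4$ the following hold in all rounds and steps.
\begin{enumerate}[label=(E\arabic*),leftmargin=*,itemsep=1pt]
\item $d_{\mathrm H}(\hat Z,Z)\le1/L$.
\item For all $\|w\|,|b|\le15B^2$, the mean of $\mathbf 1\{x\text{ passes}\}(\ip w{\phi_h(x)}-b)_+$ under $\rho_hU$ is within $\zeta/(3Ck)$ of its mean on the sample of step 2(d).
\item In both passes, $\|\Gh_q(M,T)-\G_q(M,T)\|_{\mathrm{op}}\le\gamma/4$ for all $q\in\cQ_h$, $\|M\|_F\le2B$ and $T$.
\item $\dist(\Sigma_q,\zeta\cY)\le\gamma/8$ for all $q\in\cQ_h$, and $\E_{\rho_hU}(\dist(\xi_x(\bar\phi),5\zeta Y)-\varepsilon_x)_+\le1/L$.
\item If the forward program is feasible, then $F(M_h)\le F(M)+1/L$ for every feasible $M$.
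\end{enumerate}
\end{lemma}
\begin{proof}
Each condition bounds a nonnegative random variable, and we bound its mean given all earlier samples. The variables in (E1) and (E2) have mean $O((C+B^2)/\sqrt m)$ by Lemma~\ref{lem:samp}(a,b), and there are at most $2nH$ of them. The parameters in \eqref{eq:param} do not depend on $m$. By Markov's inequality, a polynomial $m$ makes the total failure probability at most $1/8$.

This choice fixes $L'$ and $R$. There are $O(nHm)$ remaining variables. The one in (E3) is at most $O(B)$ times the Frobenius errors of $\Eh\phi\phi^\top$ and $\Eh\phi\psi^\top$, so its mean is $O(B/\sqrt N)$. Those in (E4) have mean at most $2R/\sqrt N$, by Lemma~\ref{lem:samp}(c) with $p=\omega^+U$ and the measures $\xi_qU$ and $\xi_xU$. For (E5), the loss is convex and $1$-Lipschitz in $M$, the feasible set is compact and convex, and neither that set nor $W$ depends on the sample in the objective. Fact~\ref{fact:erm} gives mean $O(B/\sqrt N)$. A polynomial $N$ therefore adds failure probability at most $1/8$.
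\end{proof}

We work on this event for the rest of the section.

\begin{lemma}\label{lem:known}
All programs are feasible, and their solutions satisfy $\G_q\succeq-2\gamma I$ for all $q\in\cQ_h$. The set $\cU_{t,h}$ of states that are unknown at step $h$ in round $t$ satisfies $d_h^{\pi_j}(\cU_{t,h})\le\zeta/n$ for all $j<t$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:wit}(ii), (E4) and (E3), the matrix $M^\star$ is feasible in the forward pass. In the backward pass, let $V_{h+1}$ be the optimistic value function of $\pi_t$, and put $w_h^\star=\sum_sV_{h+1}(s)\mu_h(s)$. Then $\|w_h^\star\|\le B$, and the residual $b=P_hV_{h+1}-\ip{w_h^\star}{\phi_h}$ has $|b|\le\zeta$. So $\G_q(w_h^{\star\top},\zeta^2)$ dominates the second-moment matrix of $(\phi,b)$, and $w_h^\star$ is feasible by (E3). The claim about solutions also follows from (E3).

By Lemma~\ref{lem:wit}(i), (E1) and (E4), we have $F(M^\star)\le5/L$. Hence $F(M_h)\le6/L$ by (E5). Markov's inequality and a union bound over base actions give $\rho_h(\cU_{t,h})\le6kB/(L\zeta)\le\zeta/(n^2H)$. Now apply \eqref{eq:dom}.
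\end{proof}

\subsection{Proof of Lemma~\ref{lem:two}}

Put $\theta=\sum_sg(s)\mu_{h+1}(s)$. Then $\|\theta\|\le B$ and $|P_{h+1}g-\ip\theta{\phi_{h+1}}|\le\zeta$. In particular, $\ip\theta{\phi_{h+1}}\in[-\zeta,2]$ everywhere.

\emph{Step 1: the intermediate action.} Let $f=\ip\theta{\bar\phi_{h+1}}$. By Definition~\ref{def:base} and the inequality $|u|\le u+2\zeta$ for $u\ge-\zeta$,
\begin{equation}\label{eq:one}
\max_aP_{h+1}g(s,a)\le\zeta+\sum_j|\ip\theta{\phi_{h+1}(s,a_j)}|\le k\,(f(s)+3\zeta).
\end{equation}
Put $\theta'=\sum_sf(s)\mu_h(s)$. Then $\|\theta'\|\le2B$ and $|P_hf-\ip{\theta'}{\phi_h}|\le2\zeta$. It follows that $\ip{\theta'}{\phi_h}\ge-3\zeta$ and
\begin{equation}\label{eq:twostep}
P_h\cT_{h+1}g\le k\,(\ip{\theta'}{\phi_h}+5\zeta).
\end{equation}

\emph{Step 2: the fitted matrix predicts $\theta'$.} Let $\Delta=M_h^\top\theta-\theta'$, so $\|\Delta\|\le4B^2$. Every $S\in\cY$ has $\theta^\top S\theta\le4$. Lemma~\ref{lem:reg} with $a=2\zeta$ gives $\E_{qU}\ip\Delta{\phi_h}^2\le(7\zeta)^2$ for all $q\in\cQ_h$. Hence the function $D(s)=(\sum_j\ip\Delta{\phi_h(s,a_j)}^2)^{1/2}$ satisfies $|D|_h\le7\sqrt k\,\zeta$.

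\emph{Step 3: the probes bound the prediction.} Let $x$ be a passing pair drawn in step 2(d), with its point $z\in\hat Z$. By (E1) and the choice of $m$, the weights of the probe satisfy $\E\|\sum_ju_j\phi_{h+1}(y_j)-z\|\le2/L\le2\zeta/B$. By \eqref{eq:probe},
\[
|g|_{h+2}\ \ge\ \E\sum_ju_jP_{h+1}g(y_j)\ \ge\ \ip\theta z-3\zeta .
\]
Also $\ip\theta y\le2$ for $y\in Y$, so $\ip\theta{M_h\phi_h(x)}\le\ip\theta z+10\zeta+\zeta$. Put $b=|g|_{h+2}+14\zeta$. We have shown that the function
\[
\chi(x)=\mathbf 1\{x\text{ passes}\}\big(\ip{M_h^\top\theta}{\phi_h(x)}-b\big)_+
\]
vanishes on the whole sample. By (E2) and \eqref{eq:dom}, $\E_{qU}\chi\le\zeta/k$ for all $q\in\cQ_h$. So $X(s)=\sum_j\chi(s,a_j)$ has $|X|_h\le\zeta$.

\emph{Step 4: conclusion.} Let $s$ be known. Each base action at $s$ passes, and $\ip{\theta'}{\phi_h}\ge-3\zeta\ge-b$. Therefore
\[
|\ip{\theta'}{\phi_h(s,a_j)}|\le b+\chi(s,a_j)+|\ip\Delta{\phi_h(s,a_j)}| .
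\]
By Definition~\ref{def:base} and Cauchy--Schwarz, $\ip{\theta'}{\phi_h(s,a)}\le\sqrt k\,b+X(s)+D(s)$ for every action $a$. Substitute this in \eqref{eq:twostep} and take $g'=k(X+D)$. At unknown states the left side of the claim is zero. \qed

\subsection{Proof of Theorem~\ref{thm:deploy}}

\emph{Each $\pi_t$ is nearly optimal in its optimistic MDP.} Fix a round. Let $V_h^+$ be the optimal value function of the optimistic MDP, and let $V_h$ be that of $\pi_t$. Put $\gap_h=V_h^+-V_h\in[0,1]$. It vanishes at unknown states and at step $H$.

Apply Lemma~\ref{lem:reg} to the backward program with $\theta=1$, $\theta'=w_h^\star$ and $a=\zeta$. This gives $\E_{qU}\ip{w_h-w_h^\star}{\phi_h}^2\le(4\zeta)^2$ for all $q\in\cQ_h$. Define
\[
\ell_h(s)=2\zeta+2\Big(\sum_j\ip{w_h-w_h^\star}{\phi_h(s,a_j)}^2\Big)^{1/2},\qquad\text{so that}\quad|\ell_h|_h\le10\sqrt k\,\zeta .
\]
At state $s$, the estimate $\ip{w_h}{\phi_h}$ is within $\ell_h(s)/2$ of $P_hV_{h+1}$ for every action. Since $\pi_t$ is greedy,
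\[
\gap_h\le\ell_h+\cT_h\gap_{h+1}.
\]

We claim that there are functions $g_h:\cS\to[0,1]$ with $|g_h|_h\le18k^{3/2}\zeta$ such that, for $h\le H-1$,
\begin{equation}\label{eq:ind}
\gap_h\le g_h+\cT_hg_{h+1}+37(H-1-h)k^3\zeta .
\end{equation}
Take $g_H=0$ and $g_{H-1}=\min(1,\ell_{H-1})$. Now let $h\le H-2$. The operator $\cT_h$ is monotone and subadditive, so \eqref{eq:ind} at step $h+1$ gives
\[
\gap_h\le\ell_h+\cT_hg_{h+1}+\cT_h\cT_{h+1}g_{h+2}+37(H-2-h)k^3\zeta .
\]
Lemma~\ref{lem:two} bounds the third term by $37k^3\zeta+g'$. Set $g_h=\min(1,\ell_h+g')$, which has $|g_h|_h\le18k^{3/2}\zeta$. Where $\ell_h+g'\le1$, the display gives \eqref{eq:ind}. Elsewhere \eqref{eq:ind} holds because $\gap_h\le1=g_h$. This proves the claim.

The argument for \eqref{eq:one}, applied at the first step, gives $\E_{d_1}\cT_1g_2\le k(|g_2|_2+4\zeta)\le22k^{5/2}\zeta$. Hence $\E_{d_1}\gap_1\le40k^3H\zeta$. The optimistic return of an episode is at least its real return, and the two agree unless an unknown state is visited. Thus
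\begin{equation}\label{eq:round}
V^\star-V^{\pi_t}\le40k^3H\zeta+\sum_hd_h^{\pi_t}(\cU_{t,h}).
\end{equation}

\emph{Unknown states are rarely visited.} For $h=1$, Lemma~\ref{lem:known} gives $d_1(\cU_{t,1})\le\zeta$. Fix $h\ge2$. The sets $D_t=\cU_{t,h}\setminus\bigcup_{t'>t}\cU_{t',h}$ are disjoint. By Lemmas~\ref{lem:known} and~\ref{lem:env},
\[
d_h^{\pi_t}(\cU_{t,h})\le d_h^{\pi_t}(D_t)+\zeta\le\Lambda\,\nu_{\mu_{h-1}}(D_t)+3\zeta .
\]
The average over $t$ is at most $\Lambda/n+3\zeta\le4\zeta$. Averaging \eqref{eq:round} shows that the output is $44k^3H\zeta$-optimal with probability at least $3/4$.

\emph{Confidence and cost.} Among $O(\log(2/\delta))$ independent runs, one succeeds with probability at least $1-\delta/2$. Estimate the value of each output to within $\zeta$ by running it, with total failure probability $\delta/2$. Keeping the best loses at most $2\zeta$.

One draw from a probe costs $m$ episodes, because its roll-in $\sigma$ is an ordinary policy and uses no other probe. A run therefore takes $O(nHm^2N)$ episodes and solves polynomially many convex programs of polynomial size. \qed

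\section{Representation Transfer}\label{app:transfer}

\begin{proof}[Proof of Lemma~\ref{lem:pre}]
Put $\Gamma=2AK\ab$, $\lambda=6\ab\zeta$ and $J=\lceil\log(2H/\eta)/\log(1/\lambda)\rceil$. Since $\lambda\le\Gamma^{-\beta}$, we have $\Gamma^J\le\Gamma(2H/\eta)^{1/\beta}$. With $\Lambda=B^2/\zeta$, choose
\[
\iota=\log\frac{6H|\Phi||\Upsilon|^K}{\delta},\qquad N_1=\Big\lceil\frac{4HA\Lambda\Gamma^J\iota}{\eta}\Big\rceil,\qquad N_2=\Big\lceil\frac2{\zeta^2}\log\frac{12HKN_1|\Phi|^2|\Upsilon|^2}{\delta}\Big\rceil .
\]

\emph{Accuracy under $p_h$.} By Hoeffding's inequality, with probability at least $1-\delta/6$ all sample means of tests are accurate to within $\zeta$. The maps of Assumption~\ref{as:approx} then satisfy the constraints in step 2, so a choice exists. The sign of the difference between the chosen kernel and the starred kernel is a test. So at each drawn pair these kernels differ by at most $4\zeta$ in $\ell_1$, and the chosen kernel is within $5\zeta$ of $P_{i;h}$.

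Call a state \emph{bad} at step $h$ if the error of the chosen kernel exceeds $5\zeta$ for some action and source. Consider any fixed tuple in $\Phi\times\Upsilon^K$ whose error exceeds $5\zeta$ on a set of pairs of probability above $\iota/N_1$. All $N_1$ draws miss this set with probability at most $e^{-\iota}$. By a union bound, except with probability $\delta/6$, we have $p_h(\text{bad})\le A\iota/N_1$ for all $h$.

Set $\tilde\mu_h(s')=\sum_i\alpha_{i;h}(s')\hat\mu_{i;h}(s')$. By Assumption~\ref{as:span}, this map is normalized with bound $\ab B$, and its error is at most $5\ab\zeta$ at states that are not bad.

\emph{Coverage of the target.} Let $\hat\nu=\frac1K\sum_i\nu_{\hat\mu_{i;h}}$ and $\bar P=\frac1K\sum_iP_{i;h}$. Define the leak kernel
\[
\mathsf R(\cdot|x)=\big(P_{\tg;h}(\cdot|x)-K\ab\Lambda\hat\nu\big)_+ .
\]
We have $P_{\tg;h}\le\sum_i\|\alpha_{i;h}\|_\infty P_{i;h}$. This gives $\mathsf R\le K\ab\bar P$. With Lemma~\ref{lem:env}, it also shows that $\mathsf R(\cdot|s,a)$ has mass at most $\ab(5\zeta+\zeta/2)\le\lambda$ when $s$ is not bad.

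Fix a target policy. Let $m_h(s)$ be the probability that $s_h=s$ and no earlier state was bad. Put $C_0=0$ and $C_j=\Gamma(\Lambda+C_{j-1})$, so that $C_j\le2\Lambda\Gamma^j$. We claim that
\[
\|(m_h-C_jp_h)_+\|_1\le\lambda^j\qquad\text{for all }h\text{ and all }j\ge0 .
\]
This is clear if $j=0$ or $h=1$. For the inductive step, $m_{h+1}$ is at most $K\ab\Lambda\hat\nu$ plus the image, under the policy and $\mathsf R$, of the restriction of $m_h$ to states that are not bad. The first term is at most $\Gamma\Lambda p_{h+1}$. Split the restriction into a part below $C_{j-1}p_h$ and a part of mass at most $\lambda^{j-1}$. Every action distribution is at most $A\cdot\mathrm{Unif}(\cA)$, so the image of the first part is at most $2AK\ab\,C_{j-1}p_{h+1}$. The image of the second part has mass at most $\lambda^j$. This proves the claim.

The first bad state thus occurs at step $h$ with probability at most $2\Lambda\Gamma^JA\iota/N_1+\lambda^J\le\eta/H$. Sum over $h$. The total number of queries is $O(HN_1(KN_2+H))$.
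\end{proof}

\begin{proof}[Proof of The Transfer Theorem (Theorem~\ref{thm:main})]
Let $T_0$ be the episode bound of Theorem~\ref{thm:deploy} for parameters $(5\ab\zeta,\ab B)$, $k=A$ and failure probability $\delta/3$. Since $\ab\le1/\zeta$, it has the stated form. Apply Lemma~\ref{lem:pre} with $\eta=\min(\zeta,\delta/(3T_0))$.

At each step some state is not bad, because $\eta<1$. Modify the target by giving every bad state the features and transitions of such a state, action by action. The modified MDP is $(5\ab\zeta,\ab B)$-linear. In it, the learner returns a $230A^3\ab H\zeta$-optimal policy with probability at least $1-\delta/3$.

The learner and its output policy read features only at states they visit. Runs in the two MDPs can therefore be coupled until a bad state appears. This happens during learning with probability at most $T_0\eta\le\delta/3$. The optimal values of the two MDPs differ by at most $\eta$, and so do the values of the output policy. The suboptimality in the real target is at most $230A^3\ab H\zeta+2\eta$.
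\end{proof}

\section{Impossibility Results}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose an integer $r$ with $2^r-1>c(r+2)$. Let $\F$ be a field of size $Q=2^b$, with $b$ large. Let $f:\F^r\to\F$ be a uniformly random multilinear polynomial with $f(0)=0$.

\emph{Construction.} A position is a pair $(u,v)\in\F^r\times\F$, and it is \emph{good} if $v=f(u)$. An episode starts at $(0,0)$ and has $R=r(2^r-1)$ stages, which cycle through the $r$ coordinates. In a stage for coordinate $i$, the agent spells a slope $\varsigma\in\F$ with $b$ binary actions. On the last of these, $u_i$ is replaced by a uniform $u_i'$, and $v$ is replaced by $v+\varsigma(u_i'-u_i)$.

A hidden flag starts at $1$ and becomes $0$ permanently once the position is not good. After stage $R$, one more transition leads to one of two terminal states, which shows the flag and pays it as the only reward. Thus $H=bR+2$.

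The flag is encoded in the state as follows. Let $O$ be a uniformly random half of a large token set. A non-terminal state consists of a token and a visible part $z$, namely the position and the bits spelled so far. Each transition draws a fresh uniform token, from $O$ if the new flag is $1$ and from $O^c$ otherwise. The initial state has no token. A state whose position is not good is treated as having flag $0$, whatever its token.

The feature is the one-hot vector of $(z,a)$. So we may take $d=Q^{r+2}$, and then $H=O(\log d)$. Playing the true slope of $f$ in each stage has value $1$.

\emph{The average-case error is small.} Let coordinate $(z,a)$ of $\mu_h$ be the next-state law from $(z,a)$ when the flag is $\mathbf 1\{z\text{ is good}\}$. Each coordinate is a distribution, so $\mu_h$ is normalized with $B=\sqrt d$. The model is exact except at good positions with flag $0$.

Reaching such a state requires a move from a position that is not good to one that is. In that stage, the agent's line and the restriction of $f$ are affine functions of $u_i'$ that differ at $u_i$. They agree at no more than one point, so the move has probability at most $1/Q$, whatever the policy. Hence \eqref{eq:avg} holds with error $2R/Q$, which is at most $d^{-1/(r+3)}$ for large $Q$.

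\emph{Learning fails.} Consider the $T_0\le d^c$ training episodes, followed by one episode of the output policy. Define a null experiment with the same visible dynamics, in which tokens are drawn uniformly without replacement and the terminal flag is always $0$.

In the real experiment, averaged over $O$, each token that is new is uniform among the unused tokens, whatever the flags. So the two experiments can be coupled until a token repeats or an episode ends with flag $1$. For a large enough token set, a repeat has probability at most $1/4$.

The null experiment is independent of $f$. Within an episode, the values of $u$ after each full cycle are $2^r-1$ independent uniform points. Ending with flag $1$ requires $f$ to take prescribed values at all of them. Given the null experiment, this has probability at most $Q^{-\varrho}$. Here $\varrho$ is the rank of the evaluation functionals at these points, on the $(2^r-1)$-dimensional space from which $f$ is drawn.

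Before each point is drawn, some nonzero polynomial in that space vanishes at all earlier points. It has degree at most $r$. By the Schwartz--Zippel lemma, the rank fails to increase with conditional probability at most $r/Q$. Therefore $\E\,Q^{-\varrho}\le((r+1)/Q)^{2^r-1}$.

By the choice of $r$, a union bound over the $d^c+1$ episodes gives at most $1/4$ for large $Q$. The expected value of the output policy is thus at most $1/2$ on average over $(f,O)$, and hence for some $(f,O)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:floor}]
The states are a large set of contexts and an absorbing state $\top$. The only reward is $1$, for being at $\top$ at step $H$. The initial state is a uniform context. At each step, each context has an independent uniformly random correct action in $\{0,1\}$.

In source 2, every context leads to a uniform context. Source 1 is the same, except that the correct action leads to $\top$ with probability $\zeta/2$. The exact rank-two model of source 2 is within $\zeta$ of both sources. So Assumption~\ref{as:approx} holds with singleton classes that do not depend on the correct actions.

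Put $a=(\ab+1)/2$ and $P_\tg=aP_1-(a-1)P_2$. This satisfies Assumption~\ref{as:span}. In the target, the correct action leads to $\top$ with probability $p=a\zeta/2$. With $n=H-1$, the optimal value is $1-(1-p)^n$.

As the number of contexts grows, the learner queries a vanishing fraction of them, so its expected value tends to $1-(1-p/2)^n$. Since $1-p\le(1-p/2)^2$ and $np\le1$, the limiting gap is at least
\[
(1-p/2)^n\big(1-(1-p/2)^n\big)\ \ge\ \frac12\cdot\frac{np}4\ \ge\ \frac{\ab(H-1)\zeta}{32}.
\]
A large finite set of contexts gives the claim.
\end{proof}

\end{document}
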